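# A Short Convergence Proof for Online Optimal Control of Mean-Square Stabilizable Linear Systems over Wireless MIMO Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Lau proposed a stochastic approximation (SA) algorithm that learns the optimal linear-quadratic controller over an i.i.d. Gaussian MIMO fading channel known to the controller. We give a short proof of its almost sure convergence, for positive definite cost weights and Robbins–Monro step sizes in $[0,1]$. The proof measures the error of the iterate relative to a running average of bounded i.i.d. matrices. One deterministic inequality then yields boundedness and convergence together, and the only limit theorem needed is Kolmogorov's theorem on random series. Our hypothesis is mean-square stabilizability, which is necessary and sufficient for the underlying Riccati equation to have a positive semidefinite solution. It follows from three of the four conditions offered in the original theorem. Under the fourth, we show that the original theorem is false. The learned value function and feedback law converge almost surely as functions. Their errors along the noisy state trajectory vanish in probability, but need not vanish almost surely.

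**Index Terms.** Online learning, optimal control, MIMO fading channels, Riccati equation, stochastic approximation.

## I. Introduction

When a controller reaches its actuator through a fading channel, the effective input matrix changes at random from slot to slot. The optimal feedback is then determined by a Riccati equation containing an expectation over the channel. This expectation rarely has a closed form, so it is natural to solve the equation online from the observed channels.

In [1], Cai and Lau propose such an algorithm. Their main result, Theorem 6, asserts that it converges almost surely to the optimal solution, whose existence and uniqueness are asserted in their Theorem 5. Both theorems assume either a norm condition or one of three controllability conditions, labelled (a.1)–(a.3). The argument classifies controllability, decomposes the positive semidefinite (PSD) cone, and passes to a limiting ordinary differential equation (ODE). It then compares the ODE with a virtual fixed-point process through Gronwall's inequality and invokes a general SA theorem. Later work on tracking [2] and games [3] over these channels uses Lyapunov drift and ODE techniques.

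Order-based arguments are also available. In [4], Du, Meng and Zhang prove convergence of Q-learning for a related problem, in which the random parameters are revealed after the action. This is the closest proof we know. They bound the iterates using a linear majorant and the rescaling method of Tsitsiklis [5], and then construct successive lower bounds valid after random times. In [6], Wainwright gives a deterministic comparison in which the sampled maps contribute noise only at the fixed point. We borrow this idea. However, that use of his theorem requires each sampled map to contract about the fixed point. Here this fails whenever the plant is unstable and the controller is silent.

In this paper, we measure the error relative to a *moving* reference matrix, so that the sampled maps need not contract. The contributions are as follows.

- **A Direct Convergence Proof:** For step sizes in $[0,1]$ with divergent sum and summable squares, we prove almost sure convergence whenever the Riccati equation has a PSD solution. The proof needs no ODE, stopping time, state-dependent martingale or separate boundedness argument. Its core is inequality (15).
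- **The Exact Condition for Existence:** A PSD solution exists exactly when the system is mean-square stabilizable. It is then unique and gives the optimal control. Conditions (a.1), (a.2) and the norm condition each imply stabilizability in a few lines.
- **Corrections to the Original Statement:** Condition (a.3) does not imply that a solution exists, so that case of [1] cannot be proved. Our criterion identifies exactly which systems satisfying (a.3) retain the conclusion. We also show that almost sure convergence of the value function and the action must be understood as convergence of functions.

The bound $\alpha_k\le1$ on the step sizes is not written in [1]. We use it to keep the iterates in the PSD cone, which the analysis in [1] takes for granted (see Remark 1).

Several ingredients are classical. Relative error in a cone underlies Thompson's metric [7], and contraction of random Riccati maps goes back to Bougerol [8]. Monotone iteration and the margin supplied by a positive definite state cost appear in [1], [4] and [9]. The obstruction behind our counterexample to (a.3) is studied by Arya, Chiu and Ranade [10]. No result of [1]–[10] is used without proof.

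*Notation:* $\preceq$ is the PSD order, and $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. We write $|x|_X^2=x^TXx$, $\|X\|$ for the spectral norm, and $X^+$ for the pseudoinverse. For symmetric $X$ and $Y\succ0$, the *relative error*

$$d(X,Y)=\|Y^{-1/2}(X-Y)Y^{-1/2}\|$$

is the least $t\ge0$ such that $\pm(X-Y)\preceq tY$.

## II. System Model

This section recalls the setting of [1]. Assumptions 1 and 2 hold throughout.

### A. Plant and Channel Model

**Assumption 1** *(Plant).* The state $x_k\in\mathbb R^S$ obeys $x_{k+1}=Ax_k+B\tilde u_k+w_k$, where $B\in\mathbb R^{S\times N_r}$ and $\mathbb E|x_0|^2<\infty$. The noise $w_k$ has mean zero and covariance $W$.

**Assumption 2** *(Channel).* For a transmitted action $u_k\in\mathbb R^{N_t}$, the actuator receives $\tilde u_k=\delta_kH_ku_k+v_k$. The entries of $H_k$ and $v_k$ are independent standard Gaussians, and the access variables $\delta_k\in\{0,1\}$ are i.i.d. The variables $x_0$ and $H_k,\delta_k,v_k,w_k$ $(k\ge0)$ are mutually independent.

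### B. Optimal Control Formulation

Fix weights $Q,R,M\succ0$, and put

$$B_k=\delta_kBH_k,\qquad R_k=R+\delta_kH_k^TMH_k .$$

A policy chooses $u_k$ from the information $\mathcal I_k$, which consists of the states and channel pairs $(H_j,\delta_j)$ up to and including time $k$. The stage cost is

$$r_k=|x_k|_Q^2+|u_k|_R^2+\mathbb E\big[|\tilde u_k|_M^2\mid\mathcal I_k\big]=|x_k|_Q^2+|u_k|_{R_k}^2+\operatorname{Tr}M .$$

**Problem 1** *(Average Cost Control).* Minimize $J=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E r_k$ over all policies.

## III. Optimality Condition

We first record the one property of the Riccati map on which the paper rests. We then characterize when the optimal controller can be constructed from it.

### A. The Riccati Map and Relative Error

For $P\succeq0$, define

$$
\begin{aligned}
D_k(P)&=R_k+B_k^TPB_k,\\
K_k(P)&=-D_k(P)^{-1}B_k^TPA,\\
G_k(P)&=A^TPA-A^TPB_kD_k(P)^{-1}B_k^TPA .
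\end{aligned}
$$

Completing the square gives

$$\phi_k(P;x,u):=|u|_{R_k}^2+|Ax+B_ku|_P^2=|x|_{G_k(P)}^2+|u-K_k(P)x|_{D_k(P)}^2. \tag{1}$$

Thus $|x|^2_{G_k(P)}=\min_u\phi_k(P;x,u)$. It follows that the continuous map $G_k$ preserves order and satisfies

$$0\preceq G_k(P)\preceq A^TPA. \tag{2}$$

The mean map $G(P)=\mathbb E\,G_k(P)$ has the same properties, with continuity following by dominated convergence. The nonlinear matrix equation of [1] is

$$P=Q+G(P). \tag{3}$$

Given a PSD solution $P^*$, we fix $\kappa\ge1$ such that $Q+A^TP^*A\preceq\kappa Q$. Then

$$Q\preceq P^*\preceq\kappa Q,\qquad G(P^*)=P^*-Q\preceq(1-1/\kappa)P^*. \tag{4}$$

**Lemma 1** *(Relative Errors Do Not Grow).* Let $\Gamma$ be $G$ or any realization of $G_k$. If $X,Y\succeq0$, $t\ge0$ and $\pm(X-Y)\preceq tY$, then

$$\pm\big(\Gamma(X)-\Gamma(Y)\big)\preceq t\,\Gamma(Y).$$

*Proof:* See Appendix A.

### B. Existence and Uniqueness of the Optimal Control

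**Definition 1** *(Mean-Square Stabilizability).* The system is mean-square stabilizable if there are a matrix $X\succ0$ and a measurable gain $L_k=L(H_k,\delta_k)$ such that

$$\mathbb E\big[(A+B_kL_k)^TX(A+B_kL_k)\big]\prec X. \tag{5}$$

**Theorem 1** *(Solvability of the Riccati Equation).* Equation (3) has a PSD solution if and only if the system is mean-square stabilizable. The PSD solution $P^*$ is then unique and positive definite. Each of the following conditions implies mean-square stabilizability:

- *(i)* $\delta_k=1$ almost surely, $N_t\ge\operatorname{rank}B$, and $(A,B)$ is stabilizable.
- *(ii)* $\|\mathbb E[A^T\Pi_k^\perp A]\|<1$, where $\Pi_k^\perp=I-B_kB_k^+$ is the orthogonal projector onto $(\operatorname{range}B_k)^\perp$.

*Proof:* See Appendix B.

Conditions (a.1) and (a.2) of [1] both require a controllable pair $(A,B)$, $\delta_k=1$ and $N_t\ge\operatorname{rank}B$. They are therefore special cases of (i). Condition (ii) is the norm condition of [1], where the same projector is written through a singular value decomposition.

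**Theorem 2** *(Optimal Control).* Let the system be mean-square stabilizable, and put

$$V(x)=|x|_{P^*}^2,\qquad u_k^*=K_k(P^*)x_k,\qquad \theta=\operatorname{Tr}M+\operatorname{Tr}(P^*W)+\operatorname{Tr}(B^TP^*B).$$

- The pair $(\theta,V)$ solves the reduced-state Bellman equation
$$\theta+V(x_k)=\mathbb E_{H_k,\delta_k}\min_{u_k}\big\{r_k+\mathbb E[V(x_{k+1})\mid\mathcal I_k]\big\},$$
and $u_k^*$ is the unique minimizer.
- The feedback $u_k^*$ solves Problem 1, with optimal cost $\theta$.
- Every optimal policy satisfies $\frac1n\sum_{k<n}\mathbb E|u_k-u_k^*|^2\to0$.

*Proof:* See Appendix C.

An average cost is insensitive to transient changes of policy, so uniqueness has to be understood as above. The gain printed in [1] omits the factor $\delta_k$ from $B_k^TPA$. The factor is needed, because the optimal action is zero when $\delta_k=0$.

## IV. Online Learning of the Value Function and Control

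In this section, we recall the algorithm and reduce its convergence to that of a weighted average.

### A. The Learning Algorithm

Let the deterministic step sizes satisfy

$$0\le\alpha_k\le1,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty. \tag{6}$$

Starting from a fixed $P_0\succeq0$, the algorithm of [1] computes

$$P_{k+1}=(1-\alpha_k)P_k+\alpha_k\big(Q+G_k(P_k)\big). \tag{7}$$

It uses the value function $V_k(x)=|x|_{P_k}^2$ and the action $u_k=K_k(P_k)x_k$. The virtual fixed-point process of [1], with $\xi\in(0,1)$ and $\tilde P_0=P_0$, is

$$\tilde P_{k+1}=(1-\xi)\tilde P_k+\xi\big(Q+G(\tilde P_k)\big). \tag{8}$$

By (2), both sequences are PSD.

### B. Comparison with a Frozen Process

If the argument of $G_k$ in (7) is frozen at $P^*$, the result is a weighted average of bounded i.i.d. matrices with mean $P^*$. The following deterministic lemma shows that the true iteration converges whenever this average does.

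**Lemma 2** *(Pathwise Comparison).* Let $P^*\succeq0$ solve (3). Let each $\Gamma_k$ be $G$ or a realization of $G_k$, and let $\alpha_k\in[0,1]$ have divergent sum. Starting from $P_0\succeq0$ and $C_0=P^*$, define

$$
\begin{aligned}
P_{k+1}&=(1-\alpha_k)P_k+\alpha_k\big(Q+\Gamma_k(P_k)\big),\\
C_{k+1}&=(1-\alpha_k)C_k+\alpha_k\big(Q+\Gamma_k(P^*)\big).
\end{aligned}\tag{9}
$$

If $C_k\to P^*$, then $P_k\to P^*$.

*Proof:* See Appendix D.

### C. Almost Sure Convergence

**Theorem 3** *(Convergence of the Learning Algorithm).* Let the system be mean-square stabilizable, for example under (i) or (ii) of Theorem 1. Let (6) hold and $P_0\succeq0$.

- *Virtual process:* $\tilde P_k\to P^*$.
- *SA iteration:* $P_k\to P^*$ almost surely, so that $\tau_k:=d(P_k,P^*)\to0$ almost surely.
- *Value function and action:* For every $x$,
$$|V_k(x)-V(x)|\le\tau_kV(x). \tag{10}$$
When $\tau_k<1$, for every $x$ and every value of the channel,
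$$\big|K_k(P_k)x-K_k(P^*)x\big|_R^2\le\frac{2\tau_k}{1-\tau_k}\,|Ax|_{P^*}^2. \tag{11}$$
Hence, almost surely, the learned value function and feedback law converge to the optimal ones, uniformly over bounded sets of states and over all channel values.

*Proof:* See Appendix E.

**Remark 1** *(Large Initial Steps).* Square summability allows only finitely many steps with $\alpha_k>1$. If the iterate is PSD after the last of them, the proof applies from that time on, because the frozen process does not depend on the iterate. We make no claim about runs that leave the PSD cone and never return. Outside the cone, the expectation defining $G$ need not exist, and the estimates of [1] are also confined to the cone.

## V. Limits of the Convergence Statement

This section shows that two stronger statements are false. It is not needed for Theorems 1–3.

### A. The Third Controllability Condition

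For a controllable pair $(A,B)$, condition (a.3) of [1] requires $\delta_k=1$, $N_t<\operatorname{rank}B$, and

$$\operatorname{rank}(A-\lambda I)>S-\operatorname{rank}B+N_t\quad\text{for all }\lambda\in\mathbb C .$$

**Proposition 1** *(Condition (a.3) Is Insufficient).* Take $S=N_r=3$, $N_t=1$, $B=I$ and $\delta_k=1$. Let $A=aO$, where $a>0$ and $O$ is a cyclic permutation matrix of order three. Then (a.3) holds for every $a$, but (3) has a PSD solution if and only if $a^2<3/2$. For $a^2\ge3/2$, every policy has infinite average cost.

*Proof:* See Appendix F.

The norm in condition (ii) equals $2a^2/3$ in this example, so the constant $1$ in (ii) is sharp. The argument for (a.3) in [1] constructs an upper bound for one channel value $H$ and then lets $H\to0$, although that bound depends on $H$.

### B. Errors along the State Trajectory

The limits in [1] are written with the unbounded state $x_k$ as their argument, while the proof there addresses only the convergence of $P_k$. The next result describes what holds along the trajectory.

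**Proposition 2** *(Trajectory Errors).* Under the hypotheses of Theorem 3, run the plant with $u_k=K_k(P_k)x_k$. Then $V_k(x_k)-V(x_k)\to0$ and $u_k-u_k^*\to0$ in probability. Each of these limits can fail in the almost sure sense, even under condition (ii) with Gaussian plant noise.

*Proof:* See Appendix G.

## VI. Conclusion

For mean-square stabilizable systems and step sizes satisfying (6), the convergence of the Cai–Lau algorithm reduces to the convergence of a weighted average of bounded i.i.d. matrices. The reduction uses only that the Riccati map does not increase relative errors and that $Q\succ0$. It covers conditions (a.1), (a.2) and the norm condition of [1]. Under (a.3), stabilizability must be added as a hypothesis.

## Appendix

### A. Proof of Lemma 1

The hypothesis gives $|\phi_k(X;x,u)-\phi_k(Y;x,u)|\le t\,\phi_k(Y;x,u)$. Since $\phi_k\ge0$,

$$\max(1-t,0)\,\phi_k(Y;x,u)\le\phi_k(X;x,u)\le(1+t)\,\phi_k(Y;x,u). \tag{12}$$

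Minimizing over $u$ proves the claim for $G_k$. Taking expectations proves it for $G$. ∎

### B. Proof of Theorem 1

*Existence.* Assume (5). Replacing $L_k$ by $0$ on the event $\{\|L_k\|>n\}$ increases the left side by at most $\Pr(\|L_k\|>n)A^TXA$, which tends to zero as $n\to\infty$. We may therefore assume that $L_k$ is bounded and that the left side is at most $X-\eta I$ for some $\eta>0$.

Since $\mathbb E\|R_k\|<\infty$, choosing $u=L_kx$ in (1) gives, for large $s$,

$$Q+G(sX)\preceq Q+\mathbb E[L_k^TR_kL_k]+s(X-\eta I)\preceq sX .$$

The iterates of the order-preserving map $P\mapsto Q+G(P)$, started at $0$, thus increase and remain below $sX$. By continuity, their limit solves (3).

*Necessity.* If $P^*\succeq0$ solves (3), then $P^*\succeq Q\succ0$. Take $X=P^*$ and $L_k=K_k(P^*)$. By (1), the left side of (5) is at most $G(P^*)=P^*-Q\prec P^*$.

*Uniqueness.* Let $P$ be another PSD solution, and put $t=d(P,P^*)$. Lemma 1 and (4) give

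$$\pm(P-P^*)=\pm\big(G(P)-G(P^*)\big)\preceq t(1-1/\kappa)P^* .$$

Hence $t\le t(1-1/\kappa)$, so $t=0$.

*Condition (i).* Since $N_t\ge\operatorname{rank}B$, some minor of $BH$ of order $\operatorname{rank}B$ is a nonzero polynomial in $H$. Thus $\operatorname{range}B_k=\operatorname{range}B$ almost surely. Choose $F$ such that $\bar A=A+BF$ has spectral radius below one. With $L_k=B_k^+BF$ we have $A+B_kL_k=\bar A$ almost surely. The matrix $X=\sum_{j\ge0}(\bar A^T)^j\bar A^j$ satisfies $\bar A^TX\bar A=X-I$, which gives (5).

*Condition (ii).* Take $X=I$ and $L_k=-B_k^+A$. Then $A+B_kL_k=\Pi_k^\perp A$, and (5) is exactly (ii). ∎

### C. Proof of Theorem 2

The noise is centered and independent of $\mathcal I_k$, so (1) gives

$$r_k+\mathbb E[V(x_{k+1})\mid\mathcal I_k]=\theta+|x_k|^2_{Q+G_k(P^*)}+|u_k-u_k^*|^2_{D_k(P^*)} .$$

Together with (3), this proves the first assertion.

Put $m_k=\mathbb EV(x_k)$ and $\Delta_k=\mathbb E|u_k-u_k^*|^2_{D_k(P^*)}$. Since $x_k$ is independent of $(H_k,\delta_k)$, taking expectations gives

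$$\mathbb Er_k+m_{k+1}=\theta+m_k+\Delta_k. \tag{13}$$

Under $u_k^*$ we have $\Delta_k=0$. Summing (13) then shows that $J\le\theta$.

Now consider any policy with $J\le\theta$. By (4), $m_k\le\kappa\,\mathbb Er_k$, so $\sum_{k<2N}m_k=O(N)$. For each $N$ we can therefore choose $n\in[N,2N)$ with $m_n$ bounded uniformly in $N$. Summing (13) up to $n-1$ gives

$$0\le\sum_{k<N}\Delta_k\le\sum_{k<n}\mathbb Er_k-n\theta+m_n\le n(J-\theta)+o(N).$$

This forces $J=\theta$ and $\sum_{k<N}\Delta_k=o(N)$. Since $D_k(P^*)\succeq R\succ0$, the other two assertions follow. ∎

### D. Proof of Lemma 2

We use a standard scalar fact. Let $a_k\ge0$, $\beta_k\in[0,1]$, $\sum_k\beta_k=\infty$ and $b_k\to0$. Then

$$a_{k+1}\le(1-\beta_k)a_k+\beta_kb_k\ \text{ for all large }k\quad\Longrightarrow\quad a_k\to0. \tag{14}$$

Indeed, for any $\eta>0$, the quantity $\max(a_k-\eta,0)$ is eventually multiplied by at most $1-\beta_k$ at each step, and so tends to zero.

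By (2), (4) and convexity, $Q\preceq C_k\preceq\kappa Q$ for all $k$. Put

$$t_k=d(P_k,C_k),\qquad\varepsilon_k=d(C_k,P^*),\qquad e_k=\varepsilon_k(1+t_k).$$

By hypothesis, $\varepsilon_k\to0$. Also,

$$\pm(P_k-P^*)\preceq t_kC_k+\varepsilon_kP^*\preceq(t_k+e_k)P^* .$$

Subtract the two recursions in (9) and apply Lemma 1:

$$
\begin{aligned}
\pm(P_{k+1}-C_{k+1})&\preceq(1-\alpha_k)t_kC_k+\alpha_k(t_k+e_k)\Gamma_k(P^*)\\
&=t_kC_{k+1}-\alpha_kt_kQ+\alpha_ke_k\Gamma_k(P^*)\\
&\preceq\big(t_k-\alpha_kt_k/\kappa+\kappa\alpha_ke_k\big)C_{k+1}.
\end{aligned}\tag{15}
$$

The equality is the recursion for $C_{k+1}$. The last line uses $Q\succeq C_{k+1}/\kappa$ and $\Gamma_k(P^*)\preceq\kappa Q\preceq\kappa C_{k+1}$.

Once $\varepsilon_k\le1/(2\kappa^2)$, inequality (15) gives

$$t_{k+1}\le\Big(1-\frac{\alpha_k}{2\kappa}\Big)t_k+\kappa\alpha_k\varepsilon_k .$$

By (14), $t_k\to0$. Hence $\|P_k-C_k\|\le t_k\|C_k\|\to0$, and $P_k\to P^*$. ∎

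### E. Proof of Theorem 3

*Virtual process.* Apply Lemma 2 with $\Gamma_k=G$ and $\alpha_k=\xi$. In this case $C_k=P^*$ for all $k$.

*SA iteration.* Take $\Gamma_k=G_k$. By (2) and (3), the matrices $N_k=Q+G_k(P^*)-P^*$ are i.i.d., bounded and centered. Kolmogorov's theorem states that a series of independent centered random variables with summable variances converges almost surely [11, Sec. 2.5]. Applied entrywise, it shows that the tails $Z_k=\sum_{j\ge k}\alpha_jN_j$ exist and tend to zero almost surely.

By (9), the matrices $Y_k=C_k-P^*+Z_k$ satisfy

$$Y_{k+1}=(1-\alpha_k)Y_k+\alpha_kZ_k .$$

So $\|Y_k\|\to0$ by (14), and $C_k\to P^*$ almost surely. Lemma 2 now gives $P_k\to P^*$ almost surely.

*Value function and action.* Inequality (10) follows from the definition of $\tau_k$. Let $\tau_k<1$ and $\hat u=K_k(P_k)x$. By (12) and Lemma 1,

$$(1-\tau_k)\,\phi_k(P^*;x,\hat u)\le\phi_k(P_k;x,\hat u)=|x|^2_{G_k(P_k)}\le(1+\tau_k)\,|x|^2_{G_k(P^*)}. \tag{16}$$

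Expanding the left side by (1) gives

$$|\hat u-K_k(P^*)x|^2_{D_k(P^*)}\le\frac{2\tau_k}{1-\tau_k}\,|x|^2_{G_k(P^*)} .$$

Now (11) follows from $D_k(P^*)\succeq R$ and (2). ∎

### F. Proof of Proposition 1

The pair $(A,I)$ is controllable, and $A$ has three distinct eigenvalues. Thus $\operatorname{rank}(A-\lambda I)\ge2>1$ for all $\lambda$, which is (a.3).

The direction of $H_k$ is uniform in $\mathbb R^3$, so $\mathbb E\Pi_k^\perp=\frac23I$. With $c=2a^2/3$,

$$\mathbb E\min_u|Ax+B_ku|^2=\mathbb E|\Pi_k^\perp Ax|^2=c|x|^2 .$$

If $c<1$, condition (ii) holds and (3) has a solution. Conversely, let $P\succeq0$ be a solution with least eigenvalue $\mu$. Then $G(P)\succeq c\mu I$, so $\mu\ge\lambda_{\min}(Q)+c\mu$. This forces $c<1$.

Finally, every policy satisfies $\mathbb E|x_{k+1}|^2\ge c\,\mathbb E|x_k|^2+\mathbb E|v_k|^2$. If $c\ge1$, then $\mathbb E|x_k|^2\ge3k$ and $J=\infty$. ∎

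### G. Proof of Proposition 2

*Convergence in probability.* By (10) and (11), it suffices to show that $(x_k)$ is bounded in probability. Choose $\tau\in(0,1)$ such that $\rho=\frac{1+\tau}{1-\tau}(1-1/\kappa)<1$. For $k\ge m$, let

$$E_k=\{|x_m|\le n\}\cap\{\tau_j\le\tau\text{ for }m\le j\le k\},\qquad y_k=\mathbb E[V(x_k)\mathbf 1_{E_k}] .$$

These events decrease, and $(x_k,\mathbf 1_{E_k})$ is independent of $(H_k,\delta_k,v_k,w_k)$. Hence (16) and (4) give $y_{k+1}\le\rho y_k+\theta$, so $(y_k)$ is bounded. By Theorem 3, $\Pr(\bigcap_kE_k)$ can be made arbitrarily close to one by taking first $m$ and then $n$ large. Markov's inequality completes this part.

*Failure of almost sure convergence.* Take

$$S=2,\quad N_r=N_t=1,\quad A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad\delta_k=1 .$$

Let $Q=I$, $R=M=1$, $P_0=2I$, and let $w_k$ be standard Gaussian. Condition (ii) holds because $\Pi_k^\perp A=0$ almost surely. Put

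$$\gamma_k=(\log(k+e))^{-1/2},\qquad\alpha_k=1-\gamma_{k+1}/\gamma_k .$$

Then $\alpha_k\in(0,1)$ and $\alpha_k\sim1/(2k\log k)$, so (6) holds.

The first column of $A$ vanishes, so $(G_k(P))_{11}=0$. Therefore $P^*_{11}=1$ and $(P_k)_{11}=1+\gamma_k$. Moreover, $x_{k,2}=w_{k-1,2}$ for $k\ge1$, and

$$K_k(P)x=-\frac{H_kP_{11}}{1+H_k^2+H_k^2P_{11}}\,x_2 .$$

For $1\le|H_k|\le2$, it follows that

$$|u_k-u_k^*|=\frac{|H_k|(1+H_k^2)\,\gamma_k\,|w_{k-1,2}|}{\big(1+(2+\gamma_k)H_k^2\big)(1+2H_k^2)}\ge\frac{\gamma_k|w_{k-1,2}|}{60}.$$

The events $\{1\le|H_k|\le2,\ |w_{k-1,2}|\ge1/\gamma_k\}$ are independent, with probabilities of order $(k\log k)^{-1/2}$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. On each of them, $|u_k-u_k^*|\ge1/60$.

For the value function, replace $A$ by $0$. Then $P_k-P^*=\gamma_kI$, and on the same events $V_k(x_k)-V(x_k)\ge\gamma_kw_{k-1,2}^2\ge1$. ∎
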